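# Gaussian Process Inference with Mean and Variance Guarantees Free of Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Fisher (pF) divergence of Huggins, Campbell, Kasprzak and Broderick controls the 2-Wasserstein error of an approximate Gaussian process (GP) posterior. Their bound contains the supremum of a density ratio, which can be infinite or exponential in the sample size. We remove this factor for every log-concave likelihood and every Gaussian approximation, by averaging the score error under the approximation itself. If its standardized $L^p$ norm is below an explicit threshold ($1/\sqrt2$ for $p=2$, and of order $\sqrt p$ in general), we obtain a dimension-free Wasserstein bound with leading constant one. The bound controls pointwise means and variances on the scale of the reported uncertainty. For each $p$, the threshold, the order of the correction term and the rate of blow-up at the threshold are optimal. For Gaussian likelihoods and arbitrary Gaussian auxiliary distributions, we replace the density ratio by its logarithm. For sparse approximations, including GP classification, we give a deterministic error certificate whose cost is linear in the number of observations.

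## 1 Introduction

A GP posterior must usually be approximated, either because the number $N$ of observations is large or because the likelihood is not Gaussian. The approximation is typically another GP, whose pointwise means and standard deviations are then reported. Can their accuracy be certified using only expectations under the approximation? A useful certificate should (1) contain no intractable property of the exact posterior, (2) measure error relative to the reported uncertainty, with constants independent of $N$, and (3) cover non-Gaussian likelihoods.

Existing guarantees are of two main kinds. Those based on the Kullback–Leibler (KL) divergence are well developed for regression with Gaussian noise (Burt et al., 2020; Xun, 2026), where they exploit the closed form of the posterior. Those based on scores avoid the normalizing constant altogether. In particular, Huggins et al. (2019) bound the 2-Wasserstein error by the pF divergence, averaged under an auxiliary distribution $\nu$. The price is a factor $\|d\eta/d\nu\|_\infty^{1/2}$, where $\eta$ is the exact posterior.

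After fixing the model in Section 2, we show in Section 3 that this factor is exponential in $N$ for the recommended $\nu$. Its role is to guard against posterior mass in places that $\nu$ rarely visits. Our main result, in Section 4, shows that log-concavity gives the same protection once the score error is below a universal threshold. We find the threshold exactly and prove matching lower bounds. In Section 5 we bound the resulting divergence in linear time for sparse approximations. Proofs are in the appendix.

## 2 Approximate Gaussian process posteriors

Let $\pi_0=\mathrm{GP}(0,k)$ be a prior on functions $f:\mathcal X\to\mathbb R$. Let $S\subset\mathcal X$ be a finite set containing the inputs $X=(x_1,\dots,x_N)$ and any inducing points $\tilde X$. Write $f_S$ for the values of $f$ on $S$ and $k_{SS}$ for their covariance matrix. We take $k_{SS}$ to be invertible, discarding redundant points if necessary. The exact and approximate posteriors are

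$$\eta(df)\propto e^{\mathcal L(f_S)}\pi_0(df),\qquad \tilde\eta(df)\propto e^{\tilde{\mathcal L}(f_S)}\pi_0(df).$$

**Throughout, $\mathcal L:\mathbb R^S\to\mathbb R$ is concave and $\tilde{\mathcal L}$ is quadratic,** with $\tilde\eta=\mathrm{GP}(\tilde\mu,\tilde k)$ proper. The first assumption covers Gaussian, logistic, probit and Poisson likelihoods. The second covers the deterministic training conditional (Seeger et al., 2003), sparse variational GPs (Titsias, 2009; Hensman et al., 2015), the Laplace approximation and expectation propagation.

Let $\mu(x)$ and $s(x)$ be the mean and standard deviation of $f(x)$ under $\eta$, and put $\tilde s(x)=\tilde k(x,x)^{1/2}$.

## 3 Wasserstein bounds from Fisher divergences

Let $\mathbb H_{\tilde k}$ be the reproducing kernel Hilbert space of $\tilde k$. We measure errors in any seminorm $\|\cdot\|_*$ for which

$$s_*:=\sup\{\|h\|_*:\|h\|_{\tilde k}\le1\}<\infty .$$

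The associated 2-Wasserstein distance is $\mathcal W_*(\eta,\tilde\eta)=\inf(\mathbb E\|f-\tilde f\|_*^2)^{1/2}$, over couplings of $f\sim\eta$ and $\tilde f\sim\tilde\eta$ with $f-\tilde f\in\mathbb H_{\tilde k}$. It bounds the error in the expectation of any functional that is 1-Lipschitz for $\|\cdot\|_*$. For $\|h\|_*=|h(x)|$ we have $s_*=\tilde s(x)$, and the Cauchy–Schwarz inequality gives

$$(\mu(x)-\tilde\mu(x))^2+(s(x)-\tilde s(x))^2\le\mathcal W_*(\eta,\tilde\eta)^2. \tag{1}$$

**Definition 3.1.** The *preconditioned score error* and the *pF divergence of order $p$* are

$$b(f)=\sum_{x\in S}\frac{\partial(\mathcal L-\tilde{\mathcal L})}{\partial f(x)}(f_S)\,\tilde k(x,\cdot),\qquad d_{p,\nu,*}=\big(\mathbb E_{f\sim\nu}\|b(f)\|_*^p\big)^{1/p}.$$

For the norm of a reproducing kernel $r$, the quantity $d_{2,\nu,r}$ is the pF divergence of Huggins et al. (2019), because their preconditioner maps $r(x,\cdot)$ to $\tilde k(x,\cdot)$. Their main theorem is

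$$\mathcal W_r(\eta,\tilde\eta)\le\|d\eta/d\nu\|_\infty^{1/2}\,d_{2,\nu,r}, \tag{2}$$

together with the pointwise bounds that follow from it. They state it for Gaussian measures and note that the proof is more general.

**Example 3.2.** Consider regression with noise variance $\sigma^2$ and distinct inputs. Following Huggins et al. (2019), let $\nu=\mathrm{GP}(\hat\mu,\hat k)$ be the posterior given a subset of the data. Let $(X',y')$ be the remaining $N'$ observations and $e=y'-\hat\mu_{X'}$. The density ratio is largest at $f_{X'}=y'$, so

$$\|d\eta/d\nu\|_\infty=\det(I+\sigma^{-2}\hat k_{X'X'})^{1/2}\exp\{\tfrac12e^\top(\hat k_{X'X'}+\sigma^2I)^{-1}e\}.$$

Under the model, the quadratic form is $\chi^2_{N'}$. The factor in (2) is therefore at least $e^{(1/4-o_P(1))N'}$.

Subsequent work replaced the supremum by a $\chi^2$ divergence for the 1-Wasserstein distance (Huggins et al., 2018), and bounded Wasserstein distances through the $\chi^2$ divergence directly (Huggins et al., 2020). For a Lipschitz log-likelihood such as the logistic one, however, $\chi^2(\eta\|\tilde\eta)=\infty$ as soon as $\tilde k(x,x)<k(x,x)/2$ at one input.

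Another route gives $\mathcal W_{\tilde k}\le d_{2,\tilde\eta,\tilde k}/\alpha$ when $\eta$ is $\alpha$-strongly log-concave for $\|\cdot\|_{\tilde k}$ (Bakry and Émery, 1985; Otto and Villani, 2000). For the same likelihoods $\alpha\le\min_{x\in S}\tilde k(x,x)/k(x,x)$, which tends to zero as the approximation concentrates. Dehaene (2019), Kasprzak et al. (2022) and Katsevich and Rigollet (2024) avoid global curvature for the Laplace or the variational approximation, at the cost of conditions on higher derivatives. Finally, $d_{2,\tilde\eta,\tilde k}^2$ is the score-based divergence that Cai et al. (2024) use as an objective. Their convergence theory concerns Gaussian targets.

## 4 Removing the density ratio

We take $\nu=\tilde\eta$. For $p\ge2$ and $\xi\sim\mathcal N(0,1)$, define

$$\delta_p=d_{p,\tilde\eta,\tilde k},\qquad \tau_p=(\mathbb E\,\xi_+^p)^{1/p},$$

where $\xi_+=\max(\xi,0)$. Then $\tau_2=1/\sqrt2$, and $c\sqrt p\le\tau_p\le\sqrt{p-1}$ for a universal $c>0$.

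To see why $\tau_p$ matters, let $\tilde\eta=\mathcal N(0,1)$. Let $\eta$ have the same shape up to a point $a>0$ and continue from there with an exponential tail of rate $a$. The score error is $(z-a)_+$, so $\delta_p<\tau_p$. Yet the mean of $\eta$ diverges as $a\downarrow0$. Our main theorem shows that nothing of this kind happens at a smaller divergence, in any dimension.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $p\ge2$, assume $\rho:=\delta_p/\tau_p<1$, and set*

$$\varepsilon=\delta_p\Big(1+\frac{C\rho^2}{1-\rho}\Big).$$

*(a) We have $\mathcal W_{\tilde k}(\eta,\tilde\eta)\le\sqrt{2\,\mathrm{KL}(\eta\|\tilde\eta)}\le\varepsilon$. For all $x\in\mathcal X$,*

$$|\mu(x)-\tilde\mu(x)|\le\varepsilon\tilde s(x),\qquad|s(x)-\tilde s(x)|\le\varepsilon\tilde s(x),\qquad|s(x)^2-\tilde s(x)^2|\le(2\varepsilon+\varepsilon^2)\tilde s(x)^2.$$

*(b) For every seminorm with $s_*<\infty$,*

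$$\mathcal W_*(\eta,\tilde\eta)\le(1+C\rho^2)\,d_{p,\tilde\eta,*}+\frac{(C\rho)^{(p-1)/2}}{1-\rho}\,s_* .$$

Both the hypothesis and the bounds involve only expectations under $\tilde\eta$. The KL divergence in (a) is an expectation under $\eta$, the direction opposite to the one that variational inference minimizes.

The next result shows that, for each $p$, only the constant $C$ in (a) can be improved. In particular, the assumption $\delta_p\le\tau_p$ implies no finite bound. It also shows that some additive term is needed in (b).

**Theorem 4.2.** *For each $p\ge2$ there is $c_p>0$ such that the following hold for all $\rho\in(0,1)$ and $\delta=\rho\tau_p$.*

*(a) There are $\eta,\tilde\eta$ with $S=\{x\}$ and $\delta_p\le\delta$ such that*

$$|\mu(x)-\tilde\mu(x)|\ge\delta\Big(1+\frac{c_p\rho^2}{1-\rho}\Big)\tilde s(x).$$

*(b) For $\|h\|_*=|h(x)|$, the ratio $|\mu(x)-\tilde\mu(x)|/d_{p,\tilde\eta,*}$ is unbounded over pairs $\eta,\tilde\eta$ with $|S|=2$ and $\delta_p\le\delta$.*

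Our proof yields a large value of $C$, so we also record a bound with numerical constants. Let $g$ be $\mathcal L-\tilde{\mathcal L}$, centered under $\tilde\eta$.

**Proposition 4.3.** *Let $q=\tilde\eta(g>1\text{ or }\|b\|_{\tilde k}>1)$. If $q\le1/50$, the conclusions of Theorem 4.1(a) hold with $\varepsilon=(2\delta_2^2+28q)^{1/2}$. If $\delta_2\le1/10$, they hold with $\varepsilon=8\delta_2$.*

### 4.1 Choosing the norm and the order

Taking $\|\cdot\|_*=\|\cdot\|_r$ in (b) gives the analogue of (2). Sample paths need not lie in $\mathbb H_r$, so $r=k$ is admissible without a limiting argument. So is the supremum norm when $\tilde s$ is bounded. For evaluation at $x$, (1) and (b) bound the errors at $x$ by the local score error $b(f)(x)$, plus a remainder that decays geometrically in $p$ when $\rho$ is small.

Since $\tau_p\to\infty$, a large divergence can be handled by raising the order, provided $\delta_p$ grows more slowly than $\sqrt p$. The theorem can thus apply when $\eta$ and $\tilde\eta$ are nearly singular. For example, if they differ by a translation of any size, then $\varepsilon$ converges to the exact distance $\mathcal W_{\tilde k}$ as $p\to\infty$.

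### 4.2 Choosing another auxiliary distribution

For Gaussian likelihoods we can strengthen (2) for every $\nu$ with finite second moments, without any smallness condition. Let $\kappa(\nu)$ be the least constant such that $\|A\|_{L^2(\eta)}\le\kappa(\nu)\|A\|_{L^2(\nu)}$ for all affine functions $A$ of $f_S$.

**Proposition 4.4.** *If $\mathcal L$ is quadratic and $\|\cdot\|_*$ comes from a semi-inner product, then $\mathcal W_*(\eta,\tilde\eta)\le\kappa(\nu)\,d_{2,\nu,*}$. Always $\kappa(\nu)\le\|d\eta/d\nu\|_\infty^{1/2}$. For Gaussian $\nu$,*

$$\kappa(\nu)\le1+\sqrt{2\,\mathrm{KL}(\eta\|\nu)}\le1+\sqrt{2\log\|d\eta/d\nu\|_\infty}.$$

*In Example 3.2, $\kappa(\nu)\le1+|e|/(2\sigma)$.*

In that example, with a bounded kernel, the exponential factor becomes a computable factor of order $\sqrt N$. For $\nu=\tilde\eta$ and $\rho<1$, Theorem 4.1 gives $\kappa(\nu)\le1+\varepsilon$.

## 5 Certifying sparse approximations

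Let $\mathcal L=\sum_n\ell_n(f(x_n))$, with each $\ell_n$ concave and $C^3$. Suppose that under $\tilde\eta$ the $M$ inducing values satisfy $f_{\tilde X}\sim\mathcal N(m,\Sigma)$, and that $f$ follows the prior given $f_{\tilde X}$. Put

$$K=k_{\tilde X\tilde X},\qquad \bar Q=k_{X\tilde X}K^{-1},\qquad R=k_{XX}-\bar Qk_{\tilde XX},\qquad B=\bar Q\Sigma^{1/2}.$$

The likelihood enters through one-dimensional Gaussian integrals:

$$a_n=\mathbb E_{\tilde\eta}\ell_n'(f(x_n)),\qquad W=\mathrm{diag}\big(-\mathbb E_{\tilde\eta}\ell_n''(f(x_n))\big),\qquad\beta^2=\max_n\mathbb E_{\tilde\eta}\ell_n'''(f(x_n))^2.$$

For the logistic likelihood, $\beta<1/10$.

**Proposition 5.1.** *Assume $\beta<\infty$, and let $T=\mathrm{tr}(WR)$ and $\bar v=\max_n\tilde s(x_n)^2$. Then*

$$\begin{aligned}\delta_2^2\le{}&\underbrace{|\Sigma^{1/2}(\bar Q^\top a-K^{-1}m)|^2+\|I-\Sigma^{1/2}K^{-1}\Sigma^{1/2}-B^\top WB\|_F^2}_{\mathrm{(I)}}\\&+\underbrace{\Big(\sum_n|a_n|R_{nn}^{1/2}\Big)^2+2\|B^\top WB\|_{\rm op}T+T^2}_{\mathrm{(II)}}+\underbrace{\tfrac12\beta^2\bar v\,(\|B^\top B\|_F+\mathrm{tr}R)^2}_{\mathrm{(III)}}.\end{aligned}$$

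*For $M\le N$, the right side can be computed from $3N$ one-dimensional integrals in $O(NM^2)$ time and $O(NM)$ space.*

Term (I) is an optimization error. It vanishes at stationary points of the variational lower bound in $(m,\Sigma)$ (cf. Opper and Archambeau, 2009). Term (II) is the cost of sparsity and vanishes with $R$. Term (III) is the cost of using a Gaussian approximation and vanishes for Gaussian noise. Together with Proposition 4.3, a total of at most $1/100$ certifies the mean and variance at every $x\in\mathcal X$.

## 6 Discussion

For log-concave likelihoods, the score error under a Gaussian approximation suffices to certify that approximation, up to an exact threshold. This gives finite-data pF guarantees for GP classification, a direction raised by Huggins et al. (2019).

Our results are theoretical, and we have not tested the certificate on data. Three questions remain: finding a small value of $C$, making the lower bound uniform in $p$, and treating non-Gaussian approximations.

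# Appendix

## A Proof of Theorem 4.1

We reduce to finite dimensions, state three lemmas, and deduce the theorem from them. The letter $C$ denotes a universal constant that may change from line to line.

Let $d=|S|$, $z=\tilde k_{SS}^{-1/2}(f_S-\tilde\mu_S)$ and $Jz=\tilde k_{\cdot S}\tilde k_{SS}^{-1/2}z$. The map $J:\mathbb R^d\to\mathbb H_{\tilde k}$ is an isometry. Write $f=\tilde\mu+Jz+f^\perp$. Under $\tilde\eta$, the vector $z$ has the standard Gaussian law $\gamma$ and is independent of $f^\perp$. Since $d\eta/d\tilde\eta$ depends only on $z$, the process $f^\perp$ has the same law under $\eta$ and remains independent of $z$. Every coupling of the two laws of $z$ therefore lifts to the processes, by using a common $f^\perp$.

From now on we identify $\eta$ with the law of $z$ and put $\|z\|_*=\|Jz\|_*\le s_*|z|$. Unmarked expectations and $L^p$ norms refer to $\gamma$. Then

$$\eta=e^g\gamma/Z,\qquad \mathbb Eg=0,\qquad Z=\mathbb Ee^g\ge1,\qquad b=J\nabla g,\qquad\delta_p=\|\nabla g\|_p.$$

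Write $H=\mathrm{KL}(\eta\|\gamma)$, and exclude the trivial case $\delta_p=0$. The function $V(z)=|z|^2/2-g(z)$ is convex. Its supporting hyperplanes give, for almost every $y$ and all $z$,

$$g(z)\le g(y)+|\nabla g(y)|\,|z-y|+\tfrac12|z-y|^2. \tag{3}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We use the following standard facts, in which $h$ is locally Lipschitz (Ledoux, 2001; Pisier, 1986).

- **Isoperimetry.** If $\gamma(A)\ge\Phi(a)$, then $\mathrm{dist}(\cdot,A)$ is stochastically dominated under $\gamma$ by $(\xi-a)_+$.
- **Poincaré and Pisier inequalities.** If $\mathbb Eh=0$, then $\|h\|_2\le\|\nabla h\|_2$ and $\|h\|_p\le2\sqrt p\,\|\nabla h\|_p$.
- **Log-Sobolev inequality.** $\mathrm{Ent}(h^2)\le2\mathbb E|\nabla h|^2$, where $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.
- **Talagrand's inequality.** The Euclidean distance satisfies $\mathcal W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
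- **Mills' ratio.** $\varphi(a)\le(a+1/a)\bar\Phi(a)$ for $a>0$.

Combining supporting hyperplanes with concentration is a classical way to treat concave $g$ (Ledoux, 2001; see Paouris and Valettas, 2018, for a refinement). For general $g$, bounds on $\mathbb Ee^g$ use exponential moments of $|\nabla g|^2$ (Bobkov and Götze, 1999; Ivanisvili and Russell, 2023). Our case is critical: the quadratic term in (3) cancels the Gaussian decay exactly, so the linear terms decide integrability.

In the three lemmas, $\rho_0$ and $\delta_0$ are small positive universal constants.

**Lemma A.1.** *If $p\ge3$ and $\rho\le\rho_0$, then*

$$2H\le(1+C\rho^2)\delta_p^2+(C\rho)^{p-1},\qquad\mathcal W_*(\eta,\gamma)^2\le(1+C\rho^2)d_{p,\tilde\eta,*}^2+(C\rho)^{p-1}s_*^2.$$

**Lemma A.2.** *If $\delta_2\le\delta_0$, then $2H\le\delta_2^2+C\delta_2^4$.*

**Lemma A.3.** *If $p\ge2$ and $\theta:=\tau_p-\delta_p>0$, then $\sqrt{2H}\le Cp/\theta$.*

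To prove (a), decrease $\rho_0$ if necessary and consider three cases.

- If $\rho\le\rho_0$ and $p\le5$, then $\delta_2\le\delta_p\le2\rho$. Lemma A.2 gives $2H\le(1+C\rho^2)\delta_p^2$.
- If $\rho\le\rho_0$ and $p\ge5$, Lemma A.1 gives the same bound, because $(C\rho)^{p-1}\le C^4\rho^4\le2C^4\rho^2\delta_p^2$.
- If $\rho>\rho_0$, Lemma A.3 gives $\sqrt{2H}\le C\sqrt p/(1-\rho)\le C\rho_0^{-3}\delta_p\rho^2/(1-\rho)$.

Thus $\sqrt{2H}\le\varepsilon$. Talagrand's inequality gives $\mathcal W_*\le s_*\sqrt{2H}$ for every seminorm, and (1) gives the pointwise bounds.

Part (b) follows from Lemma A.1 when $p\ge3$ and $\rho\le\rho_0$. Otherwise we use $\mathcal W_*\le s_*\varepsilon\le Cs_*\sqrt p\,\rho/(1-\rho)$. If $p\le3$, this suffices because $\rho\le\rho^{(p-1)/2}$. If $\rho>\rho_0$, it suffices because $\sqrt p\le(2\rho/\rho_0)^{(p-1)/2}$. In both cases the leading constant is absorbed into the power, since $(p-1)/2\ge1/2$. ∎

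### A.1 Two preliminary bounds

**Lemma A.4.** *Let $a>u\ge0$ and suppose $\gamma(g>t\text{ or }|\nabla g|>u)\le\bar\Phi(a)$. Then*

$$\mathbb E[e^g;g>t]\le\frac{e^t\varphi(a)}{a-u},\qquad\mathbb E[(g-t)_+e^g]\le e^t\varphi(a)\Big(\frac u{(a-u)^2}+\frac1{(a-u)^3}\Big).$$

*Proof.* Let $D$ be the distance to $\{g\le t,\ |\nabla g|\le u\}$. By (3), $g\le t+uD+D^2/2$. By isoperimetry, $D$ is dominated by $(\xi-a)_+$. Both integrands are nondecreasing functions of $g$ that vanish for $g\le t$. It remains to integrate $1$ and $uy+y^2/2$ over $y>0$ against

$$e^{t+uy+y^2/2}\varphi(a+y)=e^t\varphi(a)e^{-(a-u)y}.\qquad∎$$

The next lemma is the case $\nu=\eta$ of (2), for a general seminorm. The proof is the interpolation argument of Otto and Villani (2000).

**Lemma A.5.** *Let $\nu=L\gamma$ be a probability measure with finite second moment, where $L$ is positive and locally Lipschitz and $\mathbb E_\nu|\nabla\log L|^2<\infty$. Then $\mathcal W_*(\nu,\gamma)^2\le\mathbb E_\nu\|\nabla\log L\|_*^2$.*

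*Proof.* Take independent $Y\sim\nu$ and $Y'\sim\gamma$, and let $\nu_t$ be the law of $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,Y'$. This Ornstein–Uhlenbeck flow solves $\partial_t\nu_t+\nabla\cdot(v_t\nu_t)=0$, with

$$v_t=-\nabla\log(d\nu_t/d\gamma),\qquad v_t(Y_t)=-e^{-t}\,\mathbb E[\nabla\log L(Y)\mid Y_t].$$

The velocity is square integrable. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), the $\nu_t$ for $t\le T$ are the marginals of a random path solving $\dot\Gamma_t=v_t(\Gamma_t)$. The inequalities of Minkowski and Jensen give

$$\mathcal W_*(\nu,\nu_T)\le\int_0^Te^{-t}dt\;(\mathbb E_\nu\|\nabla\log L\|_*^2)^{1/2}.$$

Finally, $\mathcal W_*(\nu_T,\gamma)\to0$ as $T\to\infty$. ∎

### A.2 Proof of Lemma A.1

Write $\eta=(1-w)\eta_0+w\eta_1$, where $\eta_0\propto e^{g\wedge p}\gamma$ and $w\eta_1=(e^g-e^p)_+\gamma/Z$. Both $\mathrm{KL}(\cdot\|\gamma)$ and $\mathcal W_*(\cdot,\gamma)^2$ are convex under mixtures, so we treat the two components separately.

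*The main component.* Let $L=d\eta_0/d\gamma$ and $H_0=\mathrm{KL}(\eta_0\|\gamma)$. Since $\mathbb Eg^2\le p$, we have $\mathbb Ee^{g\wedge p}\ge e^{-p}(1-1/p)$, and so $L\le e^{3p}$. Put $\lambda=2/(p-2)\le6/p$ and $\Lambda=\mathbb EL^{1+\lambda}$. Then $1\le\Lambda\le e^{18}$.

Almost everywhere, $\nabla\log L=\mathbf 1_{g<p}\nabla g$. We apply the log-Sobolev inequality and Lemma A.5, followed by Hölder's inequality with exponents $p/2$ and $1+\lambda$. This gives

$$2H_0\le\Lambda\delta_p^2,\qquad\mathcal W_*(\eta_0,\gamma)^2\le\Lambda d_{p,\tilde\eta,*}^2. \tag{4}$$

For $0\le y\le e^{3p}$,

$$y^{1+\lambda}-1-(1+\lambda)(y-1)\le\lambda(1+\lambda)e^{18}(y\log y-y+1),$$

because both sides vanish to first order at $1$ and their second derivatives are ordered. Taking $y=L$ and using (4), we get

$$\Lambda\le1+CH_0/p\le1+C\delta_p^2/p\le1+C\rho^2.$$

Substituting this into (4) gives the main terms of the lemma.

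*The tail component.* Assume $w>0$. The inequalities of Markov and Pisier give

$$\gamma(g>p\text{ or }|\nabla g|>\sqrt p)\le(2\rho)^p+\rho^p\le(3\rho)^p=:\bar\Phi(a).$$

Since $\bar\Phi(2\sqrt p)\ge e^{-Cp}$, we have $a\ge2\sqrt p$ if $\rho_0$ is small. Lemma A.4 and Mills' ratio then show that

$$w\le\mathbb E[ge^g;g>p]\le(4p+8)(3e\rho)^p\le(C\rho)^p.$$

Using $Z\ge1$ and $\log(1/w)\le pw^{-1/p}$,

$$w\,\mathrm{KL}(\eta_1\|\gamma)\le\mathbb E[ge^g;g>p]+w\log(1/w)\le(C\rho)^{p-1}.$$

Talagrand's inequality now gives $w\,\mathcal W_*(\eta_1,\gamma)^2\le(C\rho)^{p-1}s_*^2$. ∎

### A.3 Proofs of Proposition 4.3 and Lemma A.2

Let $\Psi(y)=(y-1)e^y+1$, so that $\Psi(y)=\Psi(y\wedge1)+(y-1)_+e^y$. Since $Z\ge1$ and $Z\log Z\ge Z-1$, we have $H\le\mathrm{Ent}(e^g)\le\mathbb E\Psi(g)$.

Suppose $a>1$ and $q=\gamma(g>1\text{ or }|\nabla g|>1)\le\bar\Phi(a)$. Lemma A.4 with $t=u=1$ and Mills' ratio give

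$$H\le\mathbb E\Psi(g\wedge1)+e\,\frac{a^2+1}{(a-1)^3}\,\bar\Phi(a). \tag{5}$$

*Proposition 4.3.* We have $\Psi(y\wedge1)\le y^2$ and $\mathbb Eg^2\le\delta_2^2$. If $q\le1/50$, take $\bar\Phi(a)=q$, letting $a\to\infty$ if $q=0$. Then $a>2$, so the fraction in (5) is at most $5$. Hence $2H\le2\delta_2^2+28q$. Chebyshev's inequality gives $q\le2\delta_2^2$, so $2H\le58\delta_2^2$ when $\delta_2\le1/10$. Talagrand's inequality and (1) finish the proof. ∎

*Lemma A.2.* Write $\delta=\delta_2$. Below, $o(1)$ denotes a quantity bounded by a universal function of $\delta$ that vanishes as $\delta\to0$.

Split $g=\ell+h$, where $\ell(z)=\langle\mathbb E\nabla g,z\rangle$, and let $\zeta=\|\nabla h\|_2$. Then $\delta^2=\mathbb E\ell^2+\zeta^2$. The Hermite expansion of $h$ starts in degree two, so

$$\mathbb Eh^2\le\zeta^2/2,\qquad\mathbb Eg^2\le\delta^2-\zeta^2/2.$$

The deficit $\zeta^2/2$ will absorb the nonlinear errors.

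Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(y)=\Psi''(y\wedge1)-1$. Since $\Psi''(y)=(1+y)e^y$, we have for all real $y$

$$\Psi(y\wedge1)\le\tfrac12y^2+\chi(y),\quad|\chi(y)-\tfrac13y^3|\le Cy^4,\quad|\chi'(y)|\le Cy^2,\quad|\chi''(y)|\le C(|y|\wedge1).$$

Let $U=(|\ell|+|h|)\wedge1$. Expanding $\chi$ about the centered Gaussian variable $\ell$ gives

$$\mathbb E\chi(g)\le C\delta^4+C\delta^2\zeta+C\,\mathbb E[h^2U].$$

For $\lambda=\log(1/\delta)$ we have $\mathbb Ee^{\lambda U}\le1+\mathbb EU/\delta\le3$. The variational formula for entropy and the log-Sobolev inequality give

$$\lambda\,\mathbb E[h^2U]\le\mathrm{Ent}(h^2)+\mathbb Eh^2\log\mathbb Ee^{\lambda U}\le3\zeta^2.$$

Thus $\mathbb E[h^2U]=o(1)\zeta^2$.

For $\delta\le1/2$,

$$q\le\gamma(|\ell|>\tfrac12)+\gamma(|h|>\tfrac12)+\gamma(|\nabla h|>\tfrac12)\le48\delta^4+6\zeta^2=:\bar\Phi(a).$$

Here $a\to\infty$ uniformly as $\delta\to0$, so the last term of (5) is $o(1)(\delta^4+\zeta^2)$. Altogether,

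$$2H\le\delta^2+C\delta^4+C\delta^2\zeta-(\tfrac12-o(1))\zeta^2.$$

For small $\delta$, the right side is at most $\delta^2+C\delta^4$. ∎

### A.4 Proof of Lemma A.3

The first step identifies the threshold.

**Lemma A.6.** *If $\theta=\tau_p-\delta_p>0$, then $Y:=\sqrt{2(g-3p)_+}$ is stochastically dominated under $\gamma$ by $(\xi-\theta)_+$.*

*Proof.* Fix $t>3p$ such that $A=\{g\ge t\}$ has positive measure, and write $\gamma(A)=\bar\Phi(a)$. Since $\mathbb Eg^2\le p$, we have $\gamma(A)<1/2$ and hence $a>0$.

By isoperimetry and the symmetry of $\xi$, we can couple $y\sim\gamma$ and $\xi\sim\mathcal N(0,1)$ so that $\mathrm{dist}(y,A)\le(a-\xi)_+$. By (3), almost surely

$$t\le g(y)+|\nabla g(y)|(a-\xi)_++\tfrac12(a-\xi)^2. \tag{6}$$

We average (6) against the weight $w=\xi_+^{p-1}/\mathbb E\xi_+^{p-1}$. Let $\omega=\|w\|_{p/(p-1)}\ge1$. Direct computation and Gaussian integration by parts give

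$$\mathbb E[w\xi]=\omega\tau_p,\qquad\mathbb E[w\xi^2]=p.$$

By the Cauchy–Schwarz inequality, $\omega\tau_p\le\sqrt p$. The inequalities of Hölder and Pisier give

$$\mathbb E[w|\nabla g(y)|]\le\omega\delta_p,\qquad\mathbb E[wg(y)]\le2\sqrt p\,\omega\delta_p\le2p.$$

Since $(a-\xi)_+\le a$ wherever $w>0$, we obtain

$$t\le2p+a\omega\delta_p+\tfrac12a^2-a\omega\tau_p+\tfrac12p\le3p+\tfrac12a^2-\theta a.$$

As $t>3p$, this forces $a>2\theta$. It then gives $a\ge\theta+\sqrt{2(t-3p)}$, which is the claim. ∎

Lemma A.6 alone would lose a logarithm near the threshold. We remove it with a small-ball estimate modeled on that of Carbery and Wright (2001) for polynomials.

**Lemma A.7.** *For every $\alpha\ge1$, $\;\eta(|g|<\alpha)^2\,\mathbb E_\eta|g|\le C\alpha$.*

*Proof.* The localization lemma of Lovász and Simonovits (1993) states that if two integrable lower semicontinuous functions on $\mathbb R^d$ have positive integrals, then both have positive integrals over some segment, against a weight $l^{d-1}$ with $l\ge0$ affine. Apply it to

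$$(\mathbf 1_{|g|<\alpha}-u_1)e^{-V}\quad\text{and}\quad(|g|-u_2)e^{-V},$$

for arbitrary $0<u_1<\eta(|g|<\alpha)$ and $0<u_2<\mathbb E_\eta|g|$. It then suffices to prove the inequality for a probability measure $\nu$ on a segment with density $e^{-F}$, where $F=V+U$ and $U$ is convex. We set $F=\infty$ off the segment.

Choose an affine parameter $t$ so that $\nu$ has median $0$ and $F(0)=0$. Let $v_0$ and $u_0$ be subgradients of $V$ and $U$ at $0$. Each half-line has mass $1/2$, which has two consequences.

- Since $F(t)\ge(v_0+u_0)t$, we have $|v_0+u_0|\le2$.
- Since $F\le\max(0,F(1))$ on $[0,1]$, we have $F(1)\ge\log2$. Likewise $F(-1)\ge\log2$.

By convexity, $\bar F(t):=F(t)+3\ge|t|/2$ for all $t$.

On the segment, $g=P-D$, where $P$ is a polynomial of degree at most two and $D(t)=V(t)-V(0)-v_0t$. Moreover,

$$0\le D(t)\le F(t)+2|t|\le5\bar F(t).$$

With $\|P\|=\max_{[-1,1]}|P|$, it follows that $\mathbb E_\nu|g|\le C(\|P\|+1)$.

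For each integer $j\ge1$, let $E_j=\{j-1\le\bar F<j,\ |g|<\alpha\}$. On $E_j$ we have $|t|\le2j$ and $|P|\le6\alpha j$, and the density is at most $e^{4-j}$. Remez's inequality states that $\sup_I|P|\le(4|I|/|E|)^2\sup_E|P|$ for a measurable subset $E$ of an interval $I$. Taking $I=[-2j,2j]$ gives

$$|E_j|\,\|P\|^{1/2}\le Cj^{3/2}\alpha^{1/2}.$$

Summing over $j$ gives $\nu(|g|<\alpha)^2\|P\|\le C\alpha$. Together with the bound on $\mathbb E_\nu|g|$, this proves the lemma. ∎

We now prove Lemma A.3. By Lemma A.6,

$$\mathbb E_\eta e^{\theta Y/2}\le1+\frac{e^{3p}}Z\int_0^\infty e^{y^2/2+\theta y/2}\varphi(\theta+y)\,dy\le1+\frac{e^{3p}}{\theta Z}.$$

Also $2H\le2\mathbb E_\eta g\le6p+\mathbb E_\eta Y^2$. Jensen's inequality for the concave function $y\mapsto\log^2(e+y)$ on $[0,\infty)$ yields

$$\sqrt{2H}\le\sqrt{6p}+\frac2\theta\log\Big(4+\frac{e^{3p}}{\theta Z}\Big).$$

If $\theta Z\ge e^{-3p}$, this is at most $Cp/\theta$, because $\theta\le\sqrt p$.

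Otherwise take $\alpha=2\sqrt p$. Chebyshev's inequality gives $\gamma(|g|<\alpha)\ge3/4$, so

$$\eta(|g|<\alpha)\ge\tfrac34e^{-\alpha}/Z\ge\tfrac34e^{3p-\alpha}\theta\ge\theta.$$

Lemma A.7 gives $H\le\mathbb E_\eta|g|\le C\sqrt p/\theta^2$, which again implies the claim. ∎

## B Proof of Theorem 4.2

It suffices to give examples with $\tilde\eta=\gamma$ and $\eta\propto e^g\gamma$, where $V=|z|^2/2-g$ is finite and convex and $e^{-V}$ is integrable. To see this, for $\lambda\in(0,1)$ take

$$\mathcal X=S,\qquad k_{SS}=I/\lambda,\qquad\mathcal L=-(1-\lambda)V,\qquad\tilde{\mathcal L}=-(1-\lambda)|z|^2/2.$$

This is a model as in Section 2, with $\tilde\eta=\gamma$ and with $g$ replaced by $(1-\lambda)g$. The divergences decrease, and the posterior means converge as $\lambda\to0$ by dominated convergence. Halving $c_p$ covers the approximation.

*Part (a).* Let $u=\delta^2/(p-1)<1$ and $g(z)=\delta\sqrt{1-u}\,z+uz^2/2$. The Gaussian hypercontractive inequality $\|v+u\xi\|_p^2\le v^2+(p-1)u^2$ gives $\delta_p\le\delta$. The mean of $\eta$ is

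$$\delta/\sqrt{1-u}\ge\delta(1+u/2)\ge\delta(1+c\rho^2)$$

for a universal $c>0$. This proves the claim whenever $\rho$ is bounded away from $1$.

For $\rho$ near $1$, take $g(z)=(z-a)_+^2/2$, with $a>0$ chosen so that $\|(\xi-a)_+\|_p=\delta$. The derivative of this norm at $a=0$ is $-\mathbb E\xi_+^{p-1}/\tau_p^{p-1}<0$. Hence $a/(1-\rho)$ converges to a positive constant depending on $p$ as $\rho\uparrow1$. The mean of $\eta$ is

$$\frac{a^{-2}e^{-a^2/2}}{\sqrt{2\pi}\,\Phi(a)+a^{-1}e^{-a^2/2}}\sim\frac1a,$$

which proves the claim near $1$.

*Part (b).* Take $g(z)=(z_2-a)_+^2/2-(z_1+z_2-T)_+$ and $\|z\|_*=|z_1|$. Then

$$\delta_p\le\|(\xi-a)_+\|_p+\sqrt2\,\bar\Phi(T/\sqrt2)^{1/p}.$$

This is at most $\delta$ for a fixed large $a$ and all large $T$. Integration by parts gives

$$\mathbb E_\eta z_1=\mathbb E_\eta\partial_1g=-\eta(z_1+z_2>T).$$

The normalizer of $e^{-V}$ is bounded in $T$, and $V\le a(T+1)+3$ on $[0,1]\times[T,T+1]$. Thus $|\mathbb E_\eta z_1|\ge c_ae^{-aT}$ for some $c_a>0$. On the other hand,

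$$d_{p,\tilde\eta,*}=\bar\Phi(T/\sqrt2)^{1/p}\le e^{-T^2/(4p)}.$$

Letting $T\to\infty$ proves the claim. ∎

## C Proof of Proposition 4.4

Lemma A.5 gives $\mathcal W_*(\eta,\tilde\eta)\le d_{2,\eta,*}$. Since $b$ is affine in $f_S$, the function $\|b\|_*^2$ is a finite sum of squares of affine functions. Hence $d_{2,\eta,*}\le\kappa(\nu)d_{2,\nu,*}$. The bound $\kappa(\nu)^2\le\|d\eta/d\nu\|_\infty$ is immediate.

Now let $\nu$ be Gaussian, and let $A$ be affine with standard deviation $s_A\le\|A\|_{L^2(\nu)}$ under $\nu$. By Talagrand's inequality and data processing, the laws of $A$ under $\eta$ and $\nu$ are within 2-Wasserstein distance $s_A\sqrt{2\,\mathrm{KL}(\eta\|\nu)}$. The triangle inequality in $L^2$ gives the second bound.

In Example 3.2, write $\hat K=\hat k_{X'X'}$. Gaussian conditioning gives $\mathrm{Var}_\eta A\le\mathrm{Var}_\nu A$ and

$$|\mathbb E_\eta A-\mathbb E_\nu A|=\big|\mathrm{Cov}_\nu\big(A,\,e^\top(\hat K+\sigma^2I)^{-1}f_{X'}\big)\big|\le s_A\,|\hat K^{1/2}(\hat K+\sigma^2I)^{-1}e|\le\frac{s_A|e|}{2\sigma}.$$

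Therefore $\|A\|_{L^2(\eta)}\le(1+|e|/(2\sigma))\|A\|_{L^2(\nu)}$. ∎

## D Proof of Proposition 5.1

Under $\tilde\eta$, write $f_{\tilde X}=m+\Sigma^{1/2}u$ and $f_X=\bar Qm+Bu+R^{1/2}v$, with $(u,v)$ standard Gaussian. Up to an additive constant,

$$g(u,v)=\sum_n\ell_n(f(x_n))-\tfrac12f_{\tilde X}^\top K^{-1}f_{\tilde X}+\tfrac12|u|^2.$$

The chain rule gives $|\nabla g|=\|b\|_{\tilde k}$.

Let $g_j$ be the Hermite component of $g$ of degree $j$. Then $\delta_2^2=\sum_jj\|g_j\|_2^2$ and $\mathbb E\|\nabla^3g\|_F^2=\sum_jj(j-1)(j-2)\|g_j\|_2^2$. Hence

$$\delta_2^2\le|\mathbb E\nabla g|^2+\|\mathbb E\nabla^2g\|_F^2+\tfrac12\mathbb E\|\nabla^3g\|_F^2.$$

The $u$ block of $\mathbb E\nabla g$ and the $uu$ block of $\mathbb E\nabla^2g$ give (I). The remaining blocks give (II), because

$$|R^{1/2}a|\le\sum_n|a_n|R_{nn}^{1/2},\qquad\|B^\top WR^{1/2}\|_F^2\le\|B^\top WB\|_{\rm op}T,\qquad\|R^{1/2}WR^{1/2}\|_F\le T.$$

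Finally,

$$\mathbb E\|\nabla^3g\|_F^2=\sum_{n,n'}\mathbb E\big[\ell_n'''(f(x_n))\,\ell_{n'}'''(f(x_{n'}))\big]\,\tilde k(x_n,x_{n'})^3\le\beta^2\bar v\,\|\tilde k_{XX}\|_F^2.$$

Since $\tilde k_{XX}=BB^\top+R$, this gives (III).

The bound uses only the diagonal of $R$ and matrices of size at most $N\times M$, which gives the stated cost. ∎
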